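\documentclass[letterpaper,11pt]{article}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Query Learning with Exponential Query Costs of Unknown Base}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential cost of a decision tree moves from its average depth to its worst case depth as the base $\lambda$ goes from $1$ to $\infty$. It is known that one tree is always within a constant factor of optimal at both ends. We ask whether one tree can serve all bases, and show that it cannot: with $M$ objects the unavoidable factor is $\Theta(\sqrt M)$, already for any two fixed bases in $(1,\infty)$. We then determine how much faster a learner must ask questions to make up for not knowing the base. For bases bounded away from $1$, the factor falls in steps as the speedup grows. It is $\Theta(M^{1/2})$ below the golden ratio, $\Theta(M^{1/3})$ from there to the tribonacci constant, and in general $\Theta(M^{1/k})$ between consecutive $k$-bonacci constants. It is $2^{(1+o(1))\sqrt{\log_2 M}}$ at speedup $2$, and bounded above $2$. If the base may approach $1$, the threshold for a bounded factor moves from $2$ to $4$. The results hold for both object and group identification.
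\end{abstract}

\section{Introduction}

A query learning problem consists of $M$ objects, a prior $\Pi=(\pi_1,\dots,\pi_M)$, and a collection of subsets of the objects called queries. A learner identifies a random object by asking, one query at a time, whether the object belongs to it. The learner's strategy is a binary decision tree $T$. If the $i$th object lies at depth $d_i$, the exponential cost of $T$ with base $\lambda$ is
\[
L_\lambda(T)=\log_\lambda\Big(\sum_{i=1}^M\pi_i\lambda^{d_i}\Big).
\]
Bellala, Bhavnani and Scott \cite{bbs} brought this objective to query learning, and gave a greedy algorithm, $\lambda$-GBS, that builds a separate tree for each $\lambda$.

Their motivating application is the identification of a toxic chemical from symptoms, where $\lambda$ describes how quickly harm compounds with delay. This rate is hard to estimate and varies between incidents, whereas a questioning protocol is best fixed in advance. We therefore ask what is lost by choosing the tree without knowing $\lambda$.

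First, we compare one tree with the optimal tree for every base. The two limiting cases, average and worst case depth, are known to be compatible up to a constant factor, and one might expect the same of the costs between them. Theorem~\ref{thm:plain} shows that the true factor is of order $\sqrt M$. The obstruction applies to all trees, however they are computed.

Second, we let the uninformed learner ask questions $\gamma$ times faster than the informed one. Theorem~\ref{thm:speed} determines the loss for every $\gamma$ when the base is bounded away from $1$: up to a constant factor for each fixed $\gamma\ne2$, and up to lower order terms in the exponent for $\gamma=2$. One algorithm gives all of these upper bounds. Theorem~\ref{thm:avg} treats bases that approach $1$.

\subsection{Background and related work}

The cost $L_\lambda$ is due to Campbell \cite{campbell}, who studied prefix codes, that is, the case in which every subset is a query. There the base hardly matters. The code that gives the $i$th most likely object length $\lceil\log_2(i\sum_{j\le M}1/j)\rceil$ is within an additive $1+\log_2(1+\ln M)$ of optimal for all $\lambda$; see Arikan \cite{arikan} and Sundaresan \cite[Section II]{sundaresan}.

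For general query sets, Cicalese, Laber and Saettler \cite{cls} efficiently construct a tree within $O(\log M)$ of optimal in both average and worst case cost. The closest work to ours is that of Saettler, Laber and Cicalese \cite{slc}, who settle the corresponding existence question: for each $\rho>0$ some tree is within $1+\rho$ in the worst case and within $1/(1-e^{-\rho})$ on average, and this trade-off is best possible. We use their operation of cutting off one tree and continuing with another. Guarantees for all polynomial moments at once are known for set cover \cite{ggkt} and adaptive submodular cover \cite{acn}. These rely on homogeneity, which $L_\lambda$ lacks: multiplying every depth by $\gamma$ turns $L_\lambda$ into $\gamma L_{\lambda^\gamma}$. We know of no earlier study of simultaneous optimality over $\lambda$ for general query sets.

Several ideas come from online algorithms. Trading speed for knowledge is due to Kalyanasundaram and Pruhs \cite{kp}. Choosing among options with a set-up cost and a rate is the subject of multislope ski rental \cite{lpr}; our problem differs in that a new option must also redo all the earlier work. The constant $4$ in Theorem~\ref{thm:avg} is that of online bidding. We take the folklore doubling strategy, and an argument for its optimality attributed to Azar, from Chrobak, Kenyon, Noga and Young \cite{ckny}. They also label points by vectors to stop one solution from helping another. Lemma~\ref{lem:gadget} is a sparse random version of that device, and the sparsity is what yields the correct dependence on $M$.

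\subsection{Notation}

All priors are positive, and the queries separate every pair of objects. We write $d_T$ for the depth of the random object in $T$, and $L_1(T)$, $L_\infty(T)$ for its mean and maximum. A query whose answer is implied by earlier answers is skipped, so $1\le d_T\le M-1$. The optimal cost $L^*_\lambda=\min_TL_\lambda(T)$ is, like each $L_\lambda(T)$, continuous and nondecreasing on $[1,\infty]$. We put $V(t)=L^*_{e^t}$ and $D=L^*_\infty$. Keeping a single term in the definition of $L_\lambda$ gives, for $1<\lambda<\infty$,
\begin{equation}\label{eq:point}
d_i\le L_\lambda(T)+\log_\lambda(1/\pi_i).
\end{equation}

In group identification the objects are partitioned into at least two groups, and only the group has to be found. Our upper bounds and their proofs apply to this problem unchanged. Our lower bounds use object identification, which is a special case of it.

\section{Identification without Speedup}

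We first compare a single tree directly with $L^*_\lambda$.

\begin{thm}\label{thm:plain}
Every problem with $M$ objects has a tree $T$ with $L_\lambda(T)\le\sqrt M\,L^*_\lambda$ for all $\lambda\in[1,\infty]$. Conversely, fix $1<\lambda<\mu<\infty$. There is $c>0$ such that, for all large $M$, some problem with at most $M$ objects satisfies
\[
\max\left\{\frac{L_\lambda(T)}{L^*_\lambda},\frac{L_\mu(T)}{L^*_\mu}\right\}\ge c\sqrt M\qquad\text{for every tree }T.
\]
\end{thm}
\begin{proof}
If $L^*_1\ge\sqrt M$, any tree will do. If $D\le\sqrt M$, take a tree of depth $D$. Otherwise choose $\nu$ with $L^*_\nu=\sqrt M$ and a tree optimal for $\nu$. Its cost is at most $\sqrt M$ at bases below $\nu$. At bases above $\nu$ its cost is at most $M$ and the optimum is at least $\sqrt M$. The converse is proved in Appendix~\ref{app:lower}, together with the lower bounds of the next theorem.
\end{proof}

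The hard problems must contain very unlikely objects, because by (\ref{eq:point}) a tree of depth $D$ is within an additive $\log_\lambda(1/\min_i\pi_i)$ of $L^*_\lambda$.

\section{Identification with Speedup}

Suppose that harm grows as $\mu^{\text{time}}$. A learner who knows $\mu$ and asks one query per unit of time has cost $L^*_\mu$. A learner who follows $T$ at $\gamma$ queries per unit of time has cost $\log_\mu\E\mu^{d_T/\gamma}=L_\lambda(T)/\gamma$, where $\mu=\lambda^\gamma$. We drop the constant factor $1/\gamma$.

\begin{defn}[\textbf{Price of an unknown base}]
For $\gamma\ge1$ and $\lambda_0\ge1$, let
\[
P_\gamma(M,\lambda_0)=\sup\ \min_T\ \sup_{\lambda\ge\lambda_0}\frac{L_\lambda(T)}{L^*_{\lambda^\gamma}},
\]
where the outer supremum is over problems with at most $M$ objects.
\end{defn}

\begin{defn}[\textbf{$k$-bonacci constants}]
Let $a_0(\gamma)=1$ and $a_k(\gamma)=\gamma a_{k-1}(\gamma)-1$, so that $a_k(\gamma)=\gamma^k(1-\sum_{i=1}^k\gamma^{-i})$. For $k\ge1$, let $\gamma_k$ be the positive root of $a_k$.
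\end{defn}

Thus $a_k(\gamma)$ has the sign of $\gamma-\gamma_k$. The sequence $\gamma_1=1$, $\gamma_2=1.618\ldots$, $\gamma_3=1.839\ldots$ increases to $2$.

\begin{thm}\label{thm:speed}
Fix $1<\lambda_0<\infty$. The following hold, with constants depending only on $\lambda_0$ and, in (a), on $\gamma$.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $\gamma_{k-1}\le\gamma<\gamma_k$, then $P_\gamma(M,\lambda_0)=\Theta(M^{1/k})$.
\item[(b)] As $M\to\infty$, we have $2^{\sqrt{\log_2M}-O((\log M)^{1/4})}\le P_2(M,\lambda_0)\le O\big(2^{\sqrt{\log_2M}}\big)$.
\item[(c)] For $0<\delta\le1$, we have $\sup_MP_{2+\delta}(M,\lambda_0)=O(1/\delta)$. As $\delta\to0$, this supremum is at least $\delta^{-1}2^{-O(\sqrt{\log(1/\delta)})}$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

Since $P_\gamma$ is nonincreasing in $\gamma$, the theorem covers every speedup. We now describe the tree that attains the upper bounds. By Markov's inequality, a tree optimal for the base $e^t$ needs more than $V(t)+I/t$ queries with probability at most $e^{-I}$. Each base thus offers a line in the variable $I$, and a larger base gives a larger intercept and a smaller slope. With $t_0=\ln\lambda_0$, a parameter $C$, and $R=C/\gamma$, define
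\begin{equation}\label{eq:fF}
f(I)=\min_{t_0\le t\le\infty}\{V(t)+I/t\},\qquad
F(I)=Cf(I/R)=\min_{t_0\le t\le\infty}\{CV(t)+\gamma I/t\}.
\end{equation}
Both functions are continuous, concave and nondecreasing. Also $f(0)\ge1$, and (\ref{eq:point}) gives $f(I)=D$ for large $I$. For $J>0$, let $T_J$ be an optimal tree for a base that attains $f(J)$. Then
\begin{equation}\label{eq:tangent}
\Pr\big(d_{T_J}>f(J)\max\{1,I/J\}\big)\le e^{-I}\qquad(I\ge0).
\end{equation}
We regard $F(I)$ as a deadline by which all but $e^{-I}$ of the probability should be identified. Algorithm~\ref{alg} follows one tree until there is time to start another from its root without missing a deadline. It takes optimal trees as given, so we make no claim of efficiency.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One decision tree for all bases $\lambda\ge\lambda_0$\label{alg}}
\textbf{Initialization:} $x=0$, $y=F(0)$\;
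\While{$y<D$}{
Let $J$ be the largest solution of $f(J)=y$\;
For $i\ge0$ put $I_i=R^iJ$, \ $x_i=x+R^iy$, \ $y_i=\max\{f(I_i),x_i/8\}$\;
Let $n\ge1$ be the first index with $x_n\ge M$ or $x_n+y_n\le F(I_n)$\;
\lIf{$x_n\ge M$}{follow $T_J$ from its root to a leaf and stop}
Follow $T_J$ from its root for $\lfloor R^ny\rfloor$ queries, and stop if a leaf is reached\;
$(x,y)\leftarrow(x_n,y_n)$\;
}
Follow a tree of depth $D$ from its root to a leaf\;
\end{algorithm}

\subsection{Critical case}

The following picture is informal, but it explains where the thresholds come from. Suppose the current tree has slope $1$, and the best slope available at the $i$th time scale is $s_i$, where successive scales differ by a factor of about $C$. Changing trees at that scale costs $1+s_i$ per unit of $I$, while the deadlines allow $\gamma s_{i-1}$. So the slopes can fall along the recursion $s_i=\gamma s_{i-1}-1$ without ever permitting a change. Keeping the current tree fails once $\gamma s_{k-1}<1$, that is, once $a_k(\gamma)<0$. This takes $k$ scales, so $M\approx C^k$.

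At $\gamma=2$ the recursion has an unstable fixed point at $1$. The time spent on one forced change of tree perturbs it by about $1/C$, and the perturbation doubles at each scale. About $\log_2C$ scales then suffice, which gives $\log_2M\approx(\log_2C)^2$.

\subsection{Average case}

The assumption $\lambda_0>1$ cannot be removed from Theorem~\ref{thm:speed}. Including the bases near the average case doubles the speedup that is needed.

\begin{thm}\label{thm:avg}
If $\gamma\ge4$, then $P_\gamma(M,1)\le4$. If $1\le\gamma<4$, there is $c>0$ such that $P_\gamma(M,1)\ge M^c$ for all large $M$.
\end{thm}
\begin{proof}
The upper bound is the standard doubling argument. For $i=0,1,\dots$, follow for $2^i$ queries a tree that minimizes the probability of depth greater than $2^i$. Call the resulting tree $T$, and let $T'$ be any tree. If $2^{i+1}\le x<2^{i+2}$, then $\Pr(d_T>x)\le\Pr(d_{T'}>2^i)\le\Pr(4d_{T'}>x)$. For $x<2$ the last probability is $1$. Hence $4d_{T'}$ stochastically dominates $d_T$, and $L_\lambda(T)\le4L_{\lambda^4}(T')$. The lower bound is in Appendix~\ref{app:avg}.
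\end{proof}

\section{Conclusions}

Two exponential costs can conflict by a factor of order $\sqrt M$, even though the average and worst case costs on either side of them never conflict by more than a constant. Asking faster removes the conflict, with threshold $2$ for bases bounded away from $1$ and threshold $4$ for all bases. Theorems~\ref{thm:plain} and~\ref{thm:speed} give $P_\gamma(M,1)=\Theta(\sqrt M)$ for $\gamma<\gamma_2$. We have not determined the exponent of $P_\gamma(M,1)$ for $\gamma_2\le\gamma<4$.

\begin{thebibliography}{99}
\bibitem{bbs} G.~Bellala, S.~K. Bhavnani and C.~D. Scott, ``Query learning with exponential query costs,'' arXiv:1002.4019, 2010.
\bibitem{campbell} L.~L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Information and Control}, vol.~8, pp.~423--429, 1965.
\bibitem{arikan} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Transactions on Information Theory}, vol.~42, pp.~99--105, 1996.
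\bibitem{sundaresan} R.~Sundaresan, ``Guessing based on length functions,'' arXiv:cs/0702115, 2007.
\bibitem{cls} F.~Cicalese, E.~Laber and A.~M. Saettler, ``Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost,'' \emph{Proceedings of ICML}, pp.~414--422, 2014.
\bibitem{slc} A.~Saettler, E.~Laber and F.~Cicalese, ``Trading off worst and expected cost in decision tree problems,'' \emph{Algorithmica}, vol.~79, 2017. Earlier version: arXiv:1406.3655.
\bibitem{ggkt} D.~Golovin, A.~Gupta, A.~Kumar and K.~Tangwongsan, ``All-norms and all-$L_p$-norms approximation algorithms,'' \emph{Proceedings of FSTTCS}, 2008.
\bibitem{acn} H.~Al-Thani, Y.~Cui and V.~Nagarajan, ``Minimum cost adaptive submodular cover,'' arXiv:2208.08351, 2022.
\bibitem{kp} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{Journal of the ACM}, vol.~47, 2000.
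\bibitem{lpr} Z.~Lotker, B.~Patt-Shamir and D.~Rawitz, ``Rent, lease or buy: randomized algorithms for multislope ski rental,'' arXiv:0802.2832, 2008.
\bibitem{ckny} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E. Young, ``Oblivious medians via online bidding,'' arXiv:cs/0504103, 2005.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bounds in Theorem~\ref{thm:speed}}\label{app:upper}

Let $T$ be the tree of Algorithm~\ref{alg}, with $C$ as in Lemma~\ref{lem:tail} below. Fix $t\ge t_0$, put $B=CV(\gamma t)$, and let $Z$ be a standard exponential variable. By (\ref{eq:fF}) we have $F(I)\le B+I/t$, so the lemma shows that $B+Z/t$ stochastically dominates $d_T$. Hence $\Pr(d_T=j)\le e^{-t(j-B)}$ for each $j$, and $\E e^{td_T}\le Me^{tB}$. Since $V\ge1$,
\[
L_{e^t}(T)\le\big(C+t_0^{-1}\ln M\big)V(\gamma t).
\]
The smallest $C$ allowed by case (i) of the lemma gives (a). Taking $\gamma=2$ and $k=\lceil\sqrt{\log_2M}\rceil$ gives (b).

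For (c), run the algorithm with speedup $2+\delta/2$ and $C=64/\delta$. Now $d_T$ is dominated by $B+\beta Z/t$, where $B=CV((2+\delta)t)$ and $\beta=(2+\delta/2)/(2+\delta)$. So $\E e^{td_T}\le e^{tB}/(1-\beta)\le6e^{tB}/\delta$, and the ratio is at most $64/\delta+t_0^{-1}\ln(6/\delta)$. \qed

\begin{lemma}\label{lem:tail}
Suppose that either
\begin{enumerate}
\item[(i)] $k\ge2$, $\gamma_{k-1}\le\gamma\le2$ and $C\ge\max\{2^{k+4},\,2(8M)^{1/k}\}$, or
\item[(ii)] $2<\gamma\le3$ and $C\ge32/(\gamma-2)$.
\end{enumerate}
Then the tree $T$ of Algorithm~\ref{alg} satisfies $\Pr(d_T>F(I))\le e^{-I}$ for all $I\ge0$.
\end{lemma}
\begin{proof}
In both cases $R\ge8$. Call each pass through the loop a stage. There are finitely many stages, because $x$ grows by at least $1$ and stays below $M$. We maintain the following invariant whenever the loop condition is tested. At most $x$ queries have been asked, and there is $I'\ge0$ such that the conclusion has been established for $I<I'$ and
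\[
x+y\le F(I'),\qquad f(I')\le y,\qquad x\le8y.
\]
Initially $I'=0$. If $y\ge D$, the last tree finishes within $x+y\le F(I')$ queries in total, and we are done. Otherwise $J$ exists, $J>0$ and $J\ge I'$. We claim that the index $n$ chosen in this stage satisfies
\begin{equation}\label{eq:valid}
x_n\le F(I_n).
\end{equation}

Assume this for now. Then $x+y\max\{1,I/J\}\le F(I)$ holds on $[I',J]$ by monotonicity of $F$, and on $[J,I_n]$ by concavity. So (\ref{eq:tangent}) gives the conclusion on $[I',I_n]$. If $x_n\ge M$, the conclusion is trivial for larger $I$. If not, the invariant holds for $(x_n,y_n)$ with $I'=I_n$.

It remains to prove (\ref{eq:valid}). Put $\kappa=x/y\le8$ and $g_i=f(I_i)/(R^iy)$, so that $g_0=1$. Since $F(I_i)=Cf(I_{i-1})$, for $i\ge1$ we have
\[
h_i:=\frac{F(I_i)-x_i}{R^iy}=\gamma g_{i-1}-1-\kappa R^{-i}.
\]
For $1\le i<n$ the algorithm did not change trees, so $h_i<\max\{g_i,(1+\kappa R^{-i})/8\}\le\max\{g_i,1/4\}$. For these $i$, therefore, $h_i\ge1/4$ implies $g_i>h_i$. Define $b_0=1$ and $b_i=\gamma b_{i-1}-1-\kappa R^{-i}$. By induction, if $b_1,\dots,b_{n-1}\ge1/4$, then $h_i\ge b_i$ for $1\le i\le n$. It thus suffices to show that $b_i\ge1/4$ for $i<n$ and that $b_n\ge0$. Solving the recursion gives
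\[
b_i=a_i(\gamma)-\kappa\gamma^i\sum_{j=1}^iC^{-j}\ \ge\ a_i(\gamma)-\frac{\kappa\gamma^i}{C-1}.
\]

In case (ii), $a_i(\gamma)=\frac1{\gamma-1}+\gamma^i\frac{\gamma-2}{\gamma-1}$ and $\frac{\gamma-2}{\gamma-1}\ge\frac8{C-1}$. So $b_i\ge1/2$ for all $i$.

In case (i), $R^k\ge8M$. Also $a_i\ge0$ for $i\le k-1$, and hence $a_i=(1+a_{i+1})/\gamma\ge1/2$ for $i\le k-2$. In the first stage $y\ge C\ge R$, so $x_{k-1}\ge M$ and $n\le k-1$. There $\kappa=0$ and $b_i=a_i$, which suffices. A later stage can occur only if $k\ge3$. It has $y\ge x/8\ge R^2/8$, so $x_{k-2}\ge M$ and $n\le k-2$. For $i\le k-2$ we have $b_i\ge1/2-2^{k+1}/(C-1)\ge1/4$.
\end{proof}

\section{Proof of the Lower Bounds in Theorems~\ref{thm:plain} and~\ref{thm:speed}}\label{app:lower}

We work with a scheduling problem on lines, which Lemma~\ref{lem:reduce} below converts into a query learning problem. Consider finitely many lines $A_i+s_iI$, with $A_i\ge1$ and $0<s_i\le1$, partitioned into $m$ \emph{blocks}. Let $\ell_j(I)$ be the minimum of the lines in block $j$. Given $C$, $\gamma'$ and $X$, in this appendix we put
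\[
F(I)=\min_i\{CA_i+\gamma's_iI\}.
\]
A \emph{schedule} partitions $(0,X]$ into finitely many intervals $(u,v]$ and assigns each to a block. Its load is $W(I)=\sum_j\ell_j(u_j)$, where $j$ runs over the blocks used in $(0,I]$ and $u_j$ is the last point of $(0,I]$ assigned to $j$. We set $W(0)=0$. The schedule is \emph{feasible} if $W\le F$ on $(0,X]$. If a feasible schedule uses block $j$ for the first time on $(u,v]$, then letting $I\downarrow u$ gives
\begin{equation}\label{eq:first}
W(u)+\ell_j(u)\le F(u).
\end{equation}

\paragraph{Theorem~\ref{thm:speed}(a) and Theorem~\ref{thm:plain}.}
Suppose that $\gamma'>\gamma$ and that the slopes $s_0=1,s_1,\dots,s_{k-1}\in(0,1]$ satisfy
\[
1+s_i\ge\gamma's_{i-1}\quad(1\le i<k),\qquad\gamma's_{k-1}<1.
\]
Let $A_i=(2C)^i$, give each line its own block, and put $X=CA_{k-1}/(1-\gamma's_{k-1})$. If a feasible schedule first departs from block $0$ at $u\ge0$, in favor of block $i$, then
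\[
W(u)+\ell_i(u)\ge A_i+(1+s_i)u>CA_{i-1}+\gamma's_{i-1}u\ge F(u),
\]
contrary to (\ref{eq:first}). A schedule that uses only block $0$ has $W(X)>X\ge F(X)$. So no schedule is feasible. For all large $C$, Lemma~\ref{lem:reduce} with a small constant $\eps$ gives a problem with $O(C^k)$ objects on which every tree has ratio $\Omega(C)$.

For Theorem~\ref{thm:speed}(a), take $\gamma<\gamma'<\gamma_k$ and $s_i=a_i(\gamma')$. These slopes are positive because $\gamma'>\gamma_{k-1}$, and at most $1$ because $\gamma'<2$. The condition $\gamma's_{k-1}<1$ says that $a_k(\gamma')<0$.

For Theorem~\ref{thm:plain}, take $\gamma=1$, $k=2$, $\lambda_0=\lambda$, $s_1=\ln\lambda/\ln\mu$ and $1<\gamma'<\min\{1+s_1,1/s_1\}$. The two bases in Lemma~\ref{lem:reduce} are then $\lambda$ and $\mu$.

\paragraph{Theorem~\ref{thm:speed}(b) and (c).}
For a large integer $r$, put
\[
C=2^{r^2-1},\quad h=r^2+2r+4,\quad\xi=\tfrac23\,2^{-h},\quad\gamma'=2+\xi,\quad n=r+1+h.
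\]
We use lines $0,\dots,n$ with slopes $s_i=1-\eta_i$, where $A_0=1$, $\eta_0=0$, and
\begin{align*}
A_i&=4C\,2^{r(i-1)},&\eta_i&=2\xi\,(2^{r+1}-2^{r+1-i})&&(1\le i\le r+1),\\
A_i&=2CA_{i-1},&\eta_i&=\eta_r+\xi+2^{i-r-1}\xi&&(r+2\le i\le n).
\end{align*}
The second formula for $\eta_i$ also holds at $i=r+1$. The $\eta_i$ increase, $\eta_r<2^{r+2}\xi\le1/10$, and $2/3\le\eta_n\le3/4$. Direct substitution gives $A_{r+1}=2CA_1$ and
\begin{align}
2\eta_{j+1}&=\eta_j+\eta_{r+1}+2\xi&&(0\le j\le r),\label{eq:id1}\\
2\eta_{i-1}&=\eta_r+\eta_i+\xi&&(r+2\le i\le n).\label{eq:id2}
\end{align}
We will also use $\gamma's_i\le2-2\eta_i+\xi$. Lines $0,\dots,r$ each form their own block, and the other lines form one block, called $*$. Put $X=6CA_n$, and suppose that a schedule is feasible.

\emph{Step 1: if block $j\in\{1,\dots,r\}$ is first used on $(u,v]$, before any use of $*$, then $u\ge2CA_{j+1}$.} We have $W(u)\ge(1-\eta_r)u$, and line $0$ gives $F(u)\le C+(2+\xi)u$. If $u<2CA_{j+1}=2^{r^2+r}A_j$, then, because $2\eta_r+\xi\le2^{r+3-h}$,
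\[
W(u)+\ell_j(u)-F(u)\ge A_j-C-(2\eta_r+\xi)u\ge A_j-A_j/4-A_j/2>0.
\]
This contradicts (\ref{eq:first}).

\emph{Step 2: block $*$ is never used.} Suppose that it is first used on $(u,v]$. Let $j\le r$ be the block of the point $u$, with $j=0$ if $u=0$, and let line $i\ge r+1$ attain $\ell_*(u)$. If $i\ge r+2$, then by (\ref{eq:id2})
\[
W(u)+\ell_*(u)\ge A_i+(2-\eta_r-\eta_i)u>CA_{i-1}+\gamma's_{i-1}u\ge F(u).
\]
Now let $i=r+1$, and let $w$ be the part of $W(u)$ due to blocks other than $j$. If $j\ge1$, Step 1 shows that other blocks cover $(0,2CA_{j+1}]$, so $w\ge(1-\eta_r)2CA_{j+1}\ge CA_{j+1}$. If $j=0$, then $A_{r+1}=2CA_{j+1}$. In both cases $w+A_{r+1}>CA_{j+1}$, and by (\ref{eq:id1})
\[
W(u)+\ell_*(u)\ge w+A_{r+1}+(2-\eta_j-\eta_{r+1})u>CA_{j+1}+\gamma's_{j+1}u\ge F(u).
\]
So every value of $i$ contradicts (\ref{eq:first}).

\emph{Step 3: the last deadline is missed.} By Step 2, $W(X)\ge(1-\eta_r)X\ge0.9X$. Line $n$ gives $F(X)\le X/6+(2+\xi)X/3<0.9X$. Hence no schedule is feasible.

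Apply Lemma~\ref{lem:reduce} with $\gamma=2+\xi/2$, $\eps=\xi/20$, $\sigma=1/4$ and $m=r+2$. Since $\log_2X=r^4+O(r^3)$ and $\eps^{-m-1}=2^{O(r^3)}$, the problem has at most $2^{r^4+O(r^3)}$ objects. In particular the condition $C\ge K\log M$ of the lemma holds for large $r$. Therefore
\[
P_{2+\xi/2}\big(2^{r^4+O(r^3)},\lambda_0\big)=\Omega\big(2^{r^2}\big).
\]
Now $P_\gamma$ is nondecreasing in $M$ and nonincreasing in $\gamma$. For (b), take $r=(\log_2M)^{1/4}-O(1)$. For (c), take the largest $r$ with $\xi/2\ge\delta$, so that $r^2=\log_2(1/\delta)-O(\sqrt{\log(1/\delta)})$. \qed

\begin{lemma}\label{lem:reduce}
Let $\lambda_0>1$, $1\le\gamma\le3$, $0<\eps\le1/3$, $X\ge2$ and $C\ge\gamma'\ge\gamma\frac{1+\eps}{1-\eps}$. Suppose that a system of lines with $m$ blocks and slopes in $[\sigma,1]$, where $\sigma>0$, has no feasible schedule. Then there is a problem with
\[
M=O\big(m\,\eps^{-m-1}(X+\max_iA_i\log X)\big)
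\]
objects such that, if $C\ge K\log M$, every tree has $L_\lambda(T)\ge cC\,L^*_{\lambda^\gamma}$ for one of the bases $\lambda=\lambda_0^{1/s_i}$. The constant in the bound on $M$ is absolute, and $c,K>0$ depend only on $\sigma$ and $\lambda_0$.
\end{lemma}
\begin{proof}
Let $I_n=(1+\eps)^n-1$, and let $N$ be the least index with $I_N\ge X$. Take the objects and queries of Lemma~\ref{lem:gadget} below with $p_{j,n}=\lceil\ell_j(I_n)\rceil$. The bound on $M$ follows from $N=O(\eps^{-1}\log X)$ and $\sum_{n\le N}I_n=O(X/\eps)$.

Put $t_0=\ln\lambda_0$, $\tau=\gamma t_0$ and $\Delta=(\log_2M+3)/\sigma+\ln(2M)/\tau$. Give each object of level $n$ the prior $e^{-\tau(I_n+\Delta)}\le1/(2M)$. Give $\theta_0$ the prior of an object of level $N$, and give $\theta_*$ the remaining mass.

Let line $i$ lie in block $j$, and put $t=\tau/s_i$. In the tree $T^j$, objects of level $n$ have depth at most $A_i+s_iI_n+\log_2M+3$, and so does $\theta_0$ with $n=N$. By the choice of $\Delta$, each contributes at most $e^{tA_i}/(2M)$ to $\E e^{td_{T^j}}$. The object $\theta_*$ contributes at most $e^t\le e^{tA_i}$. Hence
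\[
V(\tau/s_i)\le A_i+1/t_0\le(1+1/t_0)A_i.
\]

Let $c=1/(4+4/t_0)$, and choose $K$ so that $C\ge K\log M$ implies $C\ge4\gamma\Delta$. Suppose that a tree $T$ violates the conclusion. Then $L_\lambda(T)\le CA_i/4$ at $\lambda=e^{t_0/s_i}$, for every $i$. By (\ref{eq:point}), each object of level $n$ has depth at most
\[
\min_i\{CA_i/4+\gamma s_i(I_n+\Delta)\}\le\min_i\{CA_i/2+\gamma s_iI_n\}\le x_n:=\tfrac{1-\eps}{1+\eps}F(I_n).
\]
So by Lemma~\ref{lem:gadget}(b), for each $n$ there is a block $j(n)$ with $w_{j(n)}(x_n)>(1-\eps)\ell_{j(n)}(I_n)$. Assign $(I_{n-1},I_n]$ to $j(n)$. The sequence $x_n$ and the functions $w_j$, $\ell_j$ are nondecreasing, so for $I$ in this interval
\[
W(I)\le\frac{\sum_jw_j(x_n)}{1-\eps}\le\frac{F(I_n)}{1+\eps}\le F(I_{n-1})\le F(I).
\]
The third inequality uses $1+I_n=(1+\eps)(1+I_{n-1})$ and $CA_i\ge\gamma's_i$. Restricting to $(0,X]$ gives a feasible schedule, a contradiction.
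\end{proof}

\begin{lemma}\label{lem:gadget}
Let $0<\eps<1$, and let $p_{j,n}$ $(1\le j\le m$, $1\le n\le N)$ be positive integers, nondecreasing in $n$. Take two objects $\theta_*,\theta_0$ and, for each $n$, a level of $M_n=\lceil8\eps^{-m}\sum_jp_{j,n}\rceil$ further objects. Let $M=2+\sum_nM_n$. There is a query set with the following properties.
\begin{enumerate}
\item[(a)] For each $j$, some tree $T^j$ has $\theta_*$ at depth $1$, level $n$ at depth at most $p_{j,n}+\log_2M+2$, and $\theta_0$ at depth at most $p_{j,N}+1$.
\item[(b)] For every tree there are nonnegative nondecreasing functions $w_1,\dots,w_m$ on $[0,\infty)$ with $\sum_jw_j(x)\le x$ such that, whenever $w_j(x)\le(1-\eps)p_{j,n}$ for all $j$, at least $\eps^mM_n/2$ objects of level $n$ have depth greater than $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each object of level $n$ an independent uniform label $(z_1,\dots,z_m)$ with $z_j\in\{1,\dots,p_{j,n}\}$. Fix sets $S_j\subseteq\{1,\dots,p_{j,n}\}$ with $|S_j|\le(1-\eps)p_{j,n}$. A label \emph{avoids} these sets if $z_j\notin S_j$ for all $j$, which has probability at least $\eps^m$. By the Chernoff bound, fewer than $\eps^mM_n/2$ labels avoid them with probability at most $\exp(-\eps^mM_n/8)\le\exp(-\sum_jp_{j,n})$. There are at most $2^{\sum_jp_{j,n}}$ choices of the sets. So, for each level, we can fix the labels in such a way that every choice is avoided by at least $\eps^mM_n/2$ objects.

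Let $q_{j,z}$ be the set of labelled objects, of any level, with $z_j=z$. Number the objects with $\lceil\log_2M\rceil$ bits. The queries are $\{\theta_*\}$, the sets $q_{j,z}$, and the subsets of each $q_{j,z}$ on which a given bit equals $1$. The tree $T^j$ asks $\{\theta_*\}$, then asks $q_{j,1},\dots,q_{j,p_{j,N}}$ until an answer is positive, and then reads the bits. This proves (a).

For (b), every query other than $\{\theta_*\}$ is contained in some $q_{j,z}$, and we charge it to one such pair $(j,z)$. Follow the path of $\theta_0$, on which all answers are negative. Let $w_j(x)$ be the number of queries, among the first $\lfloor x\rfloor$ on this path, that are charged to a pair $(j,z)$. Let $S_j$ be the set of the values $z\le p_{j,n}$ that occur in those pairs. An object of level $n$ whose label avoids these sets has not yet been separated from $\theta_0$, so its depth exceeds $x$.
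\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:avg}}\label{app:avg}

Choose $\gamma'>\gamma$ and $0<\eps\le1/3$ with $\gamma'':=\gamma'\frac{1+\eps}{1-\eps}<4$, and put $v_j=(1+\eps)^j$. Let $m$ be a constant fixed below, and let $Y\to\infty$. Apply Lemma~\ref{lem:gadget} with $N=m$, where $p_{j,n}=\lceil Yv_j\rceil$ for $n\le j$ and $p_{j,n}=\lceil8Yv_m\rceil$ for $n>j$. Then $M=O(Y)$.

We claim that every tree has a level $n$ in which a fraction at least $\eps^m/2$ of the objects have depth greater than $x_n:=\gamma'Yv_n$. Otherwise, for each $n$ there is $j(n)$ with $w_{j(n)}(x_n)>(1-\eps)p_{j(n),n}$. Since $x_n<4Yv_m$, we must have $j(n)\ge n$. Put $n_1=1$ and $n_{i+1}=j(n_i)+1$, stopping when $j(n_i)=m$. Let $b_0=1$, $b_i=v_{j(n_i)}$ and $S_i=b_1+\dots+b_i$. The indices $j(n_i)$ are distinct, so
\[
(1-\eps)YS_i\le x_{n_i}=\gamma'Y(1+\eps)b_{i-1},\qquad\text{that is,}\qquad S_i\le\gamma''b_{i-1}.
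\]
We finish as in \cite[Lemma 3]{ckny}. The ratios $\rho_i=S_{i+1}/S_i\ge1$ satisfy $\rho_1\le\gamma''$ and
$\rho_i\le\gamma''(1-1/\rho_{i-1})\le(\gamma''/4)\rho_{i-1}$.
So the sequence $b_1,b_2,\dots$ has at most $i_0$ terms, where $i_0$ depends only on $\gamma''$. Its last term is $v_m$, and $b_i\le4^i$. Choosing $m$ with $v_m>4^{i_0}$ proves the claim.

Let $\tau_n=\tau K^n$ and $\beta_n=(\gamma'-\gamma)\tau_nv_n/2$. Choose $K\ge1$ so large that $\beta_{n+1}\ge36\tau_nv_m$ for $n<m$, and then $\tau>0$ so small that $36\tau_mv_m\le1/2$. Spread mass $Y^{-1/2-\beta_n}$ uniformly over level $n$. Give $\theta_0$ mass $1/Y$, and give $\theta_*$ the rest.

Given a tree $T$, take the level $n$ from the claim and the base $\lambda=Y^{\tau_n/Y}$. In $T^n$, levels up to $n$ have depth at most $Yv_n+O(\log Y)$. The higher levels and $\theta_0$ have depth at most $9Yv_m$, and so contribute $O(Y^{-1/2})$ to $\E\lambda^{\gamma d_{T^n}}$. The object $\theta_*$ contributes at most $1+O(Y^{-1}\log Y)$. Thus
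\[
\E\lambda^{\gamma d_{T^n}}\le1+O\big(Y^{-1/2+\gamma\tau_nv_n}\big).
\]
On the other hand, the claim gives
\[
\E\lambda^{d_T}\ge1+\tfrac{\eps^m}2Y^{-1/2-\beta_n}\big(Y^{\gamma'\tau_nv_n}-1\big)=1+\Omega\big(Y^{-1/2+\gamma\tau_nv_n+\beta_n}\big).
\]
The exponents inside $O(\cdot)$ and $\Omega(\cdot)$ are both negative. Taking logarithms therefore gives $L_\lambda(T)/L^*_{\lambda^\gamma}=\Omega(Y^{\beta_n})$. Since $\beta_n\ge\beta_1>0$ and $M=O(Y)$, the theorem holds with $c=\beta_1/2$. \qed

\end{document}
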